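# A short proof of identification with callback data under stableness of resistance

Claude

*Autonomous unpublished manuscript*

## Summary

Callback data record the contact attempt at which each survey unit responds. Miao, Li, Zhang and Sun (2025) showed that two attempts identify the full-data distribution under nonignorable nonresponse, provided that the outcome has the same odds ratio with response in both attempts. We prove their theorem in a few lines and under the same assumptions. If two distributions in the model fit the same observed data, then the density that one assigns to nonrespondents lies everywhere below the density that the other assigns to them. The two densities have the same integral, so they coincide. The proof needs no preliminary solution for the propensity scores, no integral equation and no derivative. It also shows on which other scales stableness gives identification: the risk ratio and complementary log-log scales do, and the risk difference and probit scales do not.

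## 1. Introduction

When the decision to answer a survey depends on the answer itself, the respondents alone do not determine the outcome distribution. Interviewers usually try again after a failed contact, and the difference between early and late respondents carries information about those who never respond. An assumption linking the contact attempts is needed to turn this information into identification.

Alho (1990) linked the attempts by logistic regressions with common slopes. Kim and Im (2014) and Qin and Follmann (2014) developed estimation in that model, and Guan et al. (2018) studied its identifiability. Miao et al. (2025) removed the parametric form. Their *stableness of resistance* assumption asks only that the odds ratio between outcome and response be the same in the first two calls, and their Theorem 1 states that the full-data distribution is then identified. This theorem underlies their estimation theory and is invoked in later work such as Wang et al. (2026). Li et al. (2025) extended it to covariates that are missing but have a known distribution.

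The proof of Miao et al. (2025) is the shortest earlier one that we know. It first expresses both propensity scores through the observed densities and one unknown function of the covariates. It then finds the admissible range of that function, derives an integral equation for it, and differentiates under the integral sign to show that the root is unique.

This paper makes two contributions. First, we replace those steps by a direct comparison of two candidate distributions, which amounts to reading the assumption in terms of cell densities. Second, because the comparison never solves for the propensity scores, it applies to other link functions and yields a necessary and sufficient condition for identification.

Section 2 fixes notation. Section 3 states the assumption, proves the theorem and compares the two proofs. Section 4 gives extensions, none of which is needed for the main proof, and Section 5 closes with a discussion.

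## 2. Preliminaries and the identification problem

Let $X$ be a possibly empty vector of fully observed covariates and $Y$ a scalar or vector outcome. Their distributions may be discrete, continuous or of any other type. For $k=1,2$, let $R_k=1$ if $Y$ has been obtained by the end of call $k$ and $R_k=0$ otherwise, so that $R_1\le R_2$. We observe $(X,R_1,R_2)$ for every unit, and $Y$ when $R_2=1$. Writing $f$ for a density or probability, the propensity scores are

$$
\pi_1(x,y)=f(R_1=1\mid x,y),\qquad \pi_2(x,y)=f(R_2=1\mid R_1=0,x,y).
$$

Given $X=x$, a unit responds early, late or not at all. The three *cell densities*, regarded as functions of $y$, are

$$
\begin{aligned}
a&=f(y,R_1=1\mid x)&&=f(y\mid x)\,\pi_1,\\
b&=f(y,R_1=0,R_2=1\mid x)&&=f(y\mid x)\,(1-\pi_1)\pi_2,\\
c&=f(y,R_2=0\mid x)&&=f(y\mid x)\,(1-\pi_1)(1-\pi_2).
\end{aligned}\tag{1}
$$

Together with the distribution of $X$, they specify the full-data distribution.

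A quantity is *identified* in a model if any two members of the model with the same observed-data distribution give it the same value, up to null sets. We mark the second member of such a pair by a star. For each $x$, densities are taken with respect to a common dominating measure $\nu$. This is no restriction, since the sum of the two conditional distributions of $Y$ will serve.

The two members share the distribution of $X$, and for almost every $x$ they satisfy

$$
a=a^*,\qquad b=b^*,\qquad \int c\,d\nu=\int c^*\,d\nu\le 1. \tag{2}
$$

The first two equalities hold because $Y$ is observed in those cells; we discard the $\nu$-null set on which they fail. The third holds because both integrals equal the observed nonresponse rate $f(R_2=0\mid x)$. The problem is to show that $c=c^*$.

## 3. Identification under stableness of resistance

### 3.1 The assumption

With $Y=0$ as the reference value, define the baseline log odds and the log odds ratio function of call $k$ by

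$$
A_k(x)=\operatorname{logit}\pi_k(x,0),\qquad \Gamma_k(x,y)=\operatorname{logit}\pi_k(x,y)-A_k(x).
$$

The following is Assumption 1 of Miao et al. (2025).

**Assumption 1.** For all $(x,y)$:

(i) *Stableness of resistance:* $\Gamma_1(x,y)=\Gamma_2(x,y)$;

(ii) *Positivity:* $0<\pi_k(x,y)<1$ for $k=1,2$.

Put $D(x)=A_2(x)-A_1(x)$. Condition (i) says that the odds of responding at the second call, divided by the odds of responding at the first, equal $e^{D(x)}$ whatever the value of $y$.

### 3.2 Nonparametric identification

**Theorem 1** (Miao et al., 2025). *Under Assumption 1, both $D(X)$ and the full-data distribution $f(X,Y,R_1,R_2)$ are identified.*

*Proof.* Take two distributions that satisfy Assumption 1 and have the same observed-data distribution, and fix an $x$ for which (2) holds. By (1) and positivity, all the cell densities of both distributions vanish where $a=0$ and are positive where $a>0$. We may therefore restrict $y$ to the set $\{a>0\}$, which has conditional probability one.

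The odds of responding are $a/(b+c)$ at the first call and $b/c$ at the second. Dividing the latter by the former gives, for every $y$,

$$
e^{D(x)}=\frac ba\Bigl(1+\frac bc\Bigr),\qquad
e^{D^*(x)}=\frac ba\Bigl(1+\frac b{c^*}\Bigr). \tag{3}
$$

By symmetry, suppose that $D(x)\ge D^*(x)$. Then (3) gives $c\le c^*$ for every $y$. These two functions have the same finite integral, so $c=c^*$ almost everywhere, and (3) then gives $D(x)=D^*(x)$. As this holds for almost every $x$, the two full-data distributions are equal. $\square$

### 3.3 Comparison with the original proof

In our notation, Proposition 1 of Miao et al. (2025) solves for the two response odds, obtaining $a/b-e^{-D}$ and $e^{D}a/b-1$. Their proof then considers

$$
L(d)=\frac{1}{\int b\,d\nu}\int \frac{b}{e^{d}a/b-1}\,d\nu
$$

on the set of $d$ for which $a/b>e^{-d}$ at every $y$. It shows that $L\{D(x)\}$ equals the observed odds of nonresponse at the second call, and computes $L'(d)<0$. The propensity scores and the joint distribution are then recovered from the unique root.

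Their second formula for the odds is a rearrangement of (3), so the two proofs draw on the same monotonicity, and credit for it belongs to them. The saving comes from leaving (3) unsolved. In that form it is just the assumption, it has no pole at any $c>0$, and it orders the missing densities themselves. There is then no function $L$ to construct, no range to track and nothing to recover afterwards.

Avoiding the derivative also removes a technical point, because Assumption 1 does not make it finite.

**Example 1.** Suppose that there are no covariates, $Y$ is uniform on $(-1,1)$, and $\pi_1=\pi_2=1-t$ with $t=(1+y)/2$. Assumption 1 holds with $D=0$. As densities in $t$, the observed cells are $a=1-t$ and $b=t(1-t)$. The admissible range is $d\ge0$, so the true value lies on its boundary. Differentiating under the integral sign at that value gives

$$
-6\int_0^1\frac{t^2}{1-t}\,dt=-\infty .
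$$

The original argument is easily adapted to such cases by comparing integrands. The proof in Section 3.2 covers them as written.

## 4. Extensions

### 4.1 Missing covariates and multiple callbacks

The equalities in (2) require only the distribution of $X$ and the joint distribution of $(X,Y,R_1)$ restricted to the event $R_2=1$. These determine $a$ and $b$, and hence $\int c\,d\nu=1-\int(a+b)\,d\nu$. The proof is therefore unchanged if covariates are missing for nonrespondents but $f(X)$ is known.

Suppose next that there are $K\ge3$ calls, with Assumption 1 imposed on the first two. Theorem 1 identifies $f(X,Y)$. Every response pattern with $R_K=1$ is observed together with $(X,Y)$, and the one remaining pattern has density $f(X,Y)-f(X,Y,R_K=1)$. Thus $f(X,Y,R_1,\ldots,R_K)$ is identified, as Miao et al. (2025) note. These two remarks together give Theorem 1 of Li et al. (2025).

### 4.2 Stableness on other scales

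Miao et al. (2025) suggest that stableness on another scale, such as the risk ratio, could also give identification. Li et al. (2025, Section S1.2) discuss the risk ratio for a binary outcome. The comparison argument settles the question for every continuous scale.

Let $h$ be a continuous real function on $(0,1)$. Let $\mathcal M_h$ be the model in which positivity holds and

$$
h\{\pi_2(x,y)\}-h\{\pi_1(x,y)\}=D(x)
$$

for some function $D$. Assumption 1 is the case $h=\operatorname{logit}$. In terms of cell densities the restriction reads $H(a,b,c)=D(x)$, where

$$
H(a,b,c)=h\Bigl(\frac{b}{b+c}\Bigr)-h\Bigl(\frac{a}{a+b+c}\Bigr).
$$

**Theorem 2.** *The following statements are equivalent.*

*(i) For all numbers $a,b>0$, the map $c\mapsto H(a,b,c)$ is one-to-one on $(0,\infty)$.*

*(ii) For covariates and outcomes of any type, $D(X)$ and $f(X,Y,R_1,R_2)$ are identified in $\mathcal M_h$.*

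*(iii) For a binary outcome without covariates, $E(Y)$ is identified in $\mathcal M_h$.*

*Proof.* Assume (i). The continuous function $H(a,b,c)-H(a,b,c')$ has no zero on the convex set $\{a>0,\ b>0,\ 0<c<c'\}$, so it has constant sign there. Hence $H$ is strictly monotone in $c$, in the same direction for all $a,b$.

Now take two members of $\mathcal M_h$ with the same observed-data distribution. Fix $x$ and restrict $y$ as in the proof of Theorem 1. The equations $H(a,b,c)=D(x)$ and $H(a,b,c^*)=D^*(x)$ force either $c\le c^*$ for every $y$ or $c\ge c^*$ for every $y$. By (2), $c=c^*$ almost everywhere, and so $D(x)=D^*(x)$. This proves (ii), which implies (iii).

Finally, suppose that (i) fails, so that $H(a,b,c)=H(a,b,c')$ for some positive numbers with $c\ne c'$. Multiplying all arguments by a positive constant leaves $H$ unchanged, so we may take $2a+2b+c+c'=1$. Give the three cells probabilities $(a,b,c)$ at $Y=0$ and $(a,b,c')$ at $Y=1$. Exchanging $c$ and $c'$ produces a second distribution. Both belong to $\mathcal M_h$ and have the same observed-data distribution, but their outcome means differ by $c'-c$. Thus (iii) fails. $\square$

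**Proposition 1.** *The statements of Theorem 2 hold for $h(p)=\log p$ and $h(p)=\log\{-\log(1-p)\}$. They fail for $h(p)=p$ and $h=\Phi^{-1}$, where $\Phi$ is the standard normal distribution function.*

*Proof.* Write $p=a/(a+b+c)$ and $q=b/(b+c)$.

For the logarithm, $e^{H}=(b/a)\{1+a/(b+c)\}$ is strictly decreasing in $c$.

For the complementary log-log link, put $\ell(t)=-\log(1-t)$. Since $t<\ell(t)<t/(1-t)$ on $(0,1)$,

$$
(b+c)\frac{\partial H}{\partial c}=p(1-p)h'(p)-q\,h'(q)=\frac{p}{\ell(p)}-\frac{q}{(1-q)\ell(q)}<0 .
$$

For $h(p)=p$, we have $H(2,1,3)=H(2,1,5)=-1/12$.

For the probit link, take $a=2$ and $b=1$, so that $p=2/(3+c)$ and $q=1/(1+c)$. Then $H=0$ at $c=1$, and $H<0$ for $c>1$. As $c\to\infty$, we have $z=\Phi^{-1}(q)\to-\infty$ and $p/q\to2$, whereas $\Phi(z+\varepsilon)/\Phi(z)\to\infty$ for each $\varepsilon>0$. Hence $p<\Phi(z+\varepsilon)$, that is $H>-\varepsilon$, for all large $c$. So $H\to0$, and by continuity $H$ takes some negative value twice. $\square$

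In particular, the probit model $\pi_k=\Phi(\alpha_k+\gamma Y)$ with two calls and a binary outcome is not globally identified, although it has as many parameters as its identified logistic counterpart.

## 5. Discussion

Stableness of resistance gives identification because it orders the possible nonrespondent densities, and only one member of an ordered family can match the nonresponse rate. Theorem 2 shows that the monotonicity behind this ordering is necessary as well as sufficient, even for a binary outcome. The single property of the logit that our proof uses therefore cannot be dropped.

We have treated identification only. The efficiency theory and doubly robust estimators of Miao et al. (2025) are separate results that we have not revisited. Proposition 1 shows that analogous methods can be sought on the risk ratio and complementary log-log scales, whereas the probit and risk difference scales need further restrictions.

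## References

Alho, J. M. (1990). Adjusting for nonresponse bias using logistic regression. *Biometrika* 77, 617–624.

Guan, Z., D. H. Leung, and J. Qin (2018). Semiparametric maximum likelihood inference for nonignorable nonresponse with callbacks. *Scandinavian Journal of Statistics* 45, 962–984.

Kim, J. K. and J. Im (2014). Propensity score adjustment with several follow-ups. *Biometrika* 101, 439–448.

Li, X., N. Ying, K. Q. Li, X. Shi, and W. Miao (2025). Correcting nonignorable nonresponse bias in turnout estimation using callback data. arXiv:2504.14169.

Miao, W., X. Li, P. Zhang, and B. Sun (2025). A stableness of resistance model for nonresponse adjustment with callback data. *Journal of the Royal Statistical Society: Series B* 87, 433–456. arXiv:2112.02822.

Qin, J. and D. A. Follmann (2014). Semiparametric maximum likelihood inference by using failed contact attempts to adjust for nonignorable nonresponse. *Biometrika* 101, 985–991.

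Wang, X., C. Wang, T. Yu, and P. Li (2026). Semiparametric inference for inequality measures under nonignorable nonresponse using callback data. arXiv:2601.10501.
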